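\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A short proof of the invariance pressure formula for hyperbolic linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Consider a controllable, hyperbolic linear system in discrete time whose control range is a compact convex neighborhood of the origin. Colonius, Cossich, and Santana showed that its control set with nonvoid interior is unique and bounded. They also showed that, for compact subsets with nonvoid interior, the invariance pressure is the logarithm of the modulus of the unstable determinant plus the minimum of the potential. We give a short, self-contained proof of these assertions. The upper bound is obtained by steering the points of one separated set to an equilibrium.

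\medskip

\textbf{MSC 2010.} 93B05, 37B40, 94A17

\section{Introduction}

Invariance entropy is the exponential growth rate of the number of controls that are required to keep all initial states from a set $K$ inside a set $Q$. Invariance pressure counts these controls with weights determined by a potential $f$ on the control range. This paper deals with the linear system
\begin{equation}
x_{k+1}=Ax_{k}+Bu_{k},\quad u_{k}\in U\subset\mathbb{R}^{m},\quad k\in\mathbb{N}_{0},\label{lin}
\end{equation}
in $\mathbb{R}^{d}$ under the following standing assumption.

\begin{quote}
\textbf{(H)} The matrix $A\in Gl(d,\mathbb{R})$ is hyperbolic (no eigenvalue has modulus $1$), the pair $(A,B)$ is controllable, and $U$ is a compact convex neighborhood of $0\in\mathbb{R}^{m}$.
\end{quote}

For invariance entropy we refer to Colonius and Kawan \cite{ColK09} and Kawan \cite{Kawa13}. Invariance pressure is due to Colonius, Cossich, and Santana \cite{CCS19,CCS18}. In \cite[Theorem 32]{CCS22} these authors prove that, under (H), the unique control set $D$ with nonvoid interior is bounded and
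\begin{equation}
P_{inv}(f,K,D)=\log\left\vert \det A^{+}\right\vert +\min_{u\in U}f(u)\label{formula}
\end{equation}
for all continuous $f$ and all compact $K\subset D$ with nonvoid interior. Here $A^{+}$ is the unstable part of $A$. The continuous-time counterpart is \cite[Theorem 5.2]{CCS20}.

In both settings the upper bound is derived from a construction of Kawan \cite{Kawa11}. In the linear version, a small cube is cut into cuboids adapted to the real Jordan form, a periodic control is perturbed so that every cuboid returns to the cube, and the perturbed controls are concatenated. Separate results then take care of general times and general sets $K$. Moreover, the analysis of $D$ in \cite{CCS22} relies on transitivity sets and on a structure theorem for reachable sets. We know of no proof of (\ref{formula}) that avoids Kawan's construction.

We prove the full theorem without these tools. The idea is to place the origin at the equilibrium of a control value where $f$ is almost minimal. Every $y\in K$ can then be steered exactly to $0$ within a time $N$ independent of $y$, and be left there. For $\tau\geq N$ the same control sends any other point $x\in K$ to $A^{\tau}(x-y)$. If this endpoint is small, it lies in $D$, and then so does the whole trajectory, because a trajectory cannot leave $D$ and come back. Thus only the endpoint has to be estimated. Comparing volumes shows that a constant times $\left\vert \det A^{+}\right\vert ^{\tau}$ points $y$ suffice. The potential causes no extra work, since all these controls are constant from time $N$ on.

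The individual ingredients have precedents. The closest argument is the one for \emph{outer} invariance entropy of linear systems in Colonius and Kawan \cite[Theorem 5.1]{ColK09}, Kawan \cite[Theorem 3.1]{Kawa13}, and Colonius, Cossich, and Santana \cite[Theorem 17]{CCS21}. There controls are attached to the points of a spanning or separated set in the sense of Bowen \cite{Bowe71}, but the trajectories are only kept in an $\varepsilon$-neighborhood of $Q$. Counting separated sets by volume goes back to \cite{Bowe71}, and our lower bound is the usual volume argument, as in \cite{ColK09} and \cite[Proposition 31]{CCS22}. The no-return property is used in \cite[Section 4]{CCS18} to compare different sets $K$. Steering to the origin in uniform time appears in Kawan and Delvenne \cite[Proposition VI.1]{KawD16}, and the shift to an equilibrium in \cite[Theorem 27]{CCS19}. Our uniqueness proof shortens the scaling argument of \cite[Theorem 18]{CCS22}; for continuous time cf. Colonius and Kliemann \cite[Example 3.2.16]{ColK00}. The contribution of this paper is to combine exact steering and the no-return property with a separated set, which replaces Kawan's construction. None of the cited results is used in the proofs.

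Section \ref{section2} constructs the control set and derives the four properties that are needed later. Section \ref{section3} contains the definition of invariance pressure. In Section \ref{section4} an upper and a lower estimate are proved, and (\ref{formula}) is deduced from them.

\section{The control set of a linear system\label{section2}}

This section shows that system (\ref{lin}) has exactly one control set with nonvoid interior. Write $\mathbb{N}=\{1,2,\ldots\}$ and $\mathcal{U}=U^{\mathbb{N}_{0}}$. The trajectory with initial state $x$ and control $u\in\mathcal{U}$ is
\begin{equation}
\varphi(k,x,u)=A^{k}x+\sum_{i=0}^{k-1}A^{k-1-i}Bu_{i}.\label{solution}
\end{equation}
For $k\in\mathbb{N}$ put
\[
\mathbf{R}_{k}(x):=\{\varphi(k,x,u)\mid u\in\mathcal{U}\},\qquad\mathbf{C}_{k}(x):=\{y\mid x\in\mathbf{R}_{k}(y)\},
\]
and let $\mathbf{R}(x):=\bigcup_{k\in\mathbb{N}}\mathbf{R}_{k}(x)$ and $\mathbf{C}(x):=\bigcup_{k\in\mathbb{N}}\mathbf{C}_{k}(x)$. We write $x\rightsquigarrow y$ if $y\in\overline{\mathbf{R}(x)}$.

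\begin{definition}
\label{def_control}A control set is a nonvoid set $D\subset\mathbb{R}^{d}$ which is maximal among the sets with the following two properties:

(i) $x\rightsquigarrow y$ for all $x,y\in D$;

(ii) each $x\in D$ admits $u\in\mathcal{U}$ such that $\varphi(k,x,u)\in D$ for all $k\in\mathbb{N}$.
\end{definition}

The relation $\rightsquigarrow$ is transitive. Indeed, let $x\rightsquigarrow y\rightsquigarrow z$. A control that steers $y$ into a given open neighborhood of $z$ does the same for all points near $y$, and one of these points is reachable from $x$. Furthermore, for $s\in(0,1]$ we have $sU\subset U$ and $\varphi(k,sx,su)=s\varphi(k,x,u)$. Hence
\begin{equation}
x\rightsquigarrow y\ \text{ implies }\ sx\rightsquigarrow sy\ \text{ for all }s\in(0,1].\label{scaling}
\end{equation}

By hyperbolicity, $\mathbb{R}^{d}=E^{s}\oplus E^{u}$, where the $A$-invariant subspaces $E^{s}$ and $E^{u}$ correspond to the eigenvalues inside and outside the unit circle. Let $A^{+}:=A|_{E^{u}}$ and let $\pi$ be the projection onto $E^{u}$ with kernel $E^{s}$. Then $\pi$ commutes with $A$, and
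\begin{equation}
\Vert A^{k}(I-\pi)\Vert\ \text{ and }\ \Vert(A^{+})^{-k}\Vert\ \text{ decay exponentially as }k\rightarrow\infty.\label{decay}
\end{equation}

\begin{proposition}
\label{prop_control}Assume (H). Then $D:=\{x\in\mathbb{R}^{d}\mid0\rightsquigarrow x\rightsquigarrow0\}$ is the only control set of (\ref{lin}) with nonvoid interior, and it has the following properties.

(a) $0\in\mathrm{int}D$.

(b) For every compact $K\subset D$ there is $N\in\mathbb{N}$ with $K\subset\mathbf{C}_{N}(0)$.

(c) (No-return property.) If $x\in D$ and $\varphi(\tau,x,u)\in D$, then $\varphi(k,x,u)\in D$ for $0\leq k\leq\tau$.

(d) $D$ is bounded.
\end{proposition}

\begin{proof}
(a) By controllability, the linear map $(u_{0},\ldots,u_{d-1})\mapsto\sum_{i=0}^{d-1}A^{d-1-i}Bu_{i}$ is onto, hence open. So $\mathbf{R}_{d}(0)$ is a neighborhood of $0$, and therefore so is $\mathbf{C}_{d}(0)=\{x\mid-A^{d}x\in\mathbf{R}_{d}(0)\}$. Their intersection lies in $D$.

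(b) Each $x\in D$ can be steered into $\mathrm{int}\mathbf{C}_{d}(0)$, say in time $k$. By continuity, $x\in\mathrm{int}\mathbf{C}_{k+d}(0)$. The sets $\mathbf{C}_{k}(0)$ increase with $k$, since the zero control fixes the origin. Now use compactness of $K$.

(c) For $0<k<\tau$ one has $0\rightsquigarrow x\rightsquigarrow\varphi(k,x,u)\rightsquigarrow\varphi(\tau,x,u)\rightsquigarrow0$.

(d) By (\ref{solution}),
\begin{align*}
x=\varphi(k,0,u)\quad & \text{implies}\quad(I-\pi)x=\sum_{i=0}^{k-1}A^{k-1-i}(I-\pi)Bu_{i},\\
\varphi(k,x,u)=0\quad & \text{implies}\quad\pi x=-\sum_{i=0}^{k-1}(A^{+})^{-1-i}\pi Bu_{i}.
\end{align*}
By (\ref{decay}) and compactness of $U$, both sums are bounded independently of $k$ and $u$. Thus $I-\pi$ is bounded on $\overline{\mathbf{R}(0)}$ and $\pi$ is bounded on $\mathbf{C}(0)$. Both sets contain $D$, the second one by (b).

Next we check that $D$ is a control set. Property (i) holds by transitivity. For (ii), use (b) to steer $x$ to $0$, keep it there, and apply (c). By transitivity again, any set with property (i) that meets $D$ is contained in $D$. Hence $D$ is maximal, and every control set that meets $D$ equals $D$.

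Finally, let $D^{\prime}$ be a control set with an interior point $x$. Choose $s\in(0,1)$ with $sx\in D^{\prime}$, so that $x\rightsquigarrow sx\rightsquigarrow x$. Then (\ref{scaling}) and transitivity give $x\rightsquigarrow s^{j}x\rightsquigarrow x$ for all $j\in\mathbb{N}$. For large $j$ we have $s^{j}x\in D$ by (a). Hence $x\in D$ and $D^{\prime}=D$.
\end{proof}

\section{Invariance pressure\label{section3}}

We use the notions of \cite{CCS22}. Let $K\subset D$ be nonvoid and compact. By Definition \ref{def_control} (ii) the pair $(K,D)$ is admissible, that is, every point of $K$ can be kept in $D$ for all times. For $\tau\in\mathbb{N}$, a set $\mathcal{S}\subset\mathcal{U}$ is $(\tau,K,D)$-spanning if each $x\in K$ admits $u\in\mathcal{S}$ with $\varphi(k,x,u)\in D$ for $k=1,\ldots,\tau$. Given a potential $f\in C(U,\mathbb{R})$, write $(S_{\tau}f)(u):=\sum_{i=0}^{\tau-1}f(u_{i})$ and
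\[
a_{\tau}(f,K,D):=\inf\left\{ \sum_{u\in\mathcal{S}}e^{(S_{\tau}f)(u)}\;\middle\vert\;\mathcal{S}\text{ is }(\tau,K,D)\text{-spanning}\right\} .
\]

\begin{definition}
The invariance pressure and the invariance entropy are
\[
P_{inv}(f,K,D):=\limsup_{\tau\rightarrow\infty}\frac{1}{\tau}\log a_{\tau}(f,K,D),\qquad h_{inv}(K,D):=P_{inv}(\mathbf{0},K,D).
\]
\end{definition}

\section{The formula for hyperbolic linear systems\label{section4}}

We now estimate $a_{\tau}(f,K,D)$ from above and from below. Let $\mu$ be Lebesgue measure on $E^{u}$. If $E^{u}=\{0\}$, then $\mu$ is the unit mass and $\det A^{+}=1$, so this case needs no separate treatment. Both estimates use the sets
\[
V_{\tau}(r):=\{z\in E^{u}\mid\Vert A^{\tau}z\Vert\leq r\},\qquad\tau\in\mathbb{N}_{0},\ r>0.
\]
Since $V_{0}(r)$ is a ball in $E^{u}$ and $V_{\tau}(r)=(A^{+})^{-\tau}V_{0}(r)$, we have
\begin{equation}
\mu(V_{\tau}(r))=\left\vert \det A^{+}\right\vert ^{-\tau}\mu(V_{0}(r))\in(0,\infty).\label{volume}
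\end{equation}
The upper bound comes from packing translates of these sets.

\begin{proposition}
\label{prop_upper}Assume (H). Let $K\subset D$ be nonvoid and compact, $f\in C(U,\mathbb{R})$, and $v\in\mathrm{int}U$. Then there is $C>0$ such that for all sufficiently large $\tau$
\[
a_{\tau}(f,K,D)\leq C\left\vert \det A^{+}\right\vert ^{\tau}e^{\tau f(v)}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} We may assume $v=0$. To see this, let $x^{v}:=(I-A)^{-1}Bv$. The substitution $(x_{k},u_{k})\mapsto(x_{k}-x^{v},u_{k}-v)$ turns (\ref{lin}) into the system with the same matrices and control range $U-v$, which again satisfies (H). It maps control sets to control sets, so the unique control set with nonvoid interior of the new system is $D-x^{v}$. The number $a_{\tau}$ does not change when we pass to the new system and to the data $f(\cdot+v)$, $K-x^{v}$, $D-x^{v}$.

Now let $v=0$. By Proposition \ref{prop_control} (a) and (b), there are $\rho>0$ and $N\in\mathbb{N}$ with $\{x\mid\Vert x\Vert\leq3\rho\}\subset D$ and $K\subset\mathbf{C}_{N}(0)$. By (\ref{decay}), every sufficiently large $\tau\geq N$ satisfies
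\begin{equation}
\Vert A^{\tau}(I-\pi)(x-y)\Vert\leq\rho\quad\text{for all }x,y\in K.\label{stable}
\end{equation}
Fix such a $\tau$.

\textbf{Step 2.} Again by (\ref{decay}), the set $\pi K+V_{\tau}(\rho)$ lies in a ball $V_{0}(r)$ with $r$ independent of $\tau$. If $Y\subset K$ is such that the sets $\pi y+V_{\tau}(\rho)$, $y\in Y$, are pairwise disjoint, then (\ref{volume}) gives
\begin{equation}
\#Y\leq\frac{\mu(V_{0}(r))}{\mu(V_{0}(\rho))}\left\vert \det A^{+}\right\vert ^{\tau}.\label{count}
\end{equation}
Take such a set $Y$ of largest cardinality. Then for every $x\in K$ there is $y\in Y$ such that $\pi x+V_{\tau}(\rho)$ meets $\pi y+V_{\tau}(\rho)$. Thus $\Vert A^{\tau}\pi(x-y)\Vert\leq2\rho$, and (\ref{stable}) yields $\Vert A^{\tau}(x-y)\Vert\leq3\rho$.

\textbf{Step 3.} For each $y\in Y$ choose $u^{y}\in\mathcal{U}$ with $\varphi(N,y,u^{y})=0$ and $u_{k}^{y}=0$ for $k\geq N$. For $x$ and $y$ as in Step 2,
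\[
\varphi(\tau,x,u^{y})=\varphi(\tau,y,u^{y})+A^{\tau}(x-y)=A^{\tau}(x-y)\in D.
\]
By the no-return property, $\{u^{y}\mid y\in Y\}$ is $(\tau,K,D)$-spanning. Since $(S_{\tau}f)(u^{y})\leq\tau f(0)+2N\Vert f\Vert_{\infty}$, the assertion follows from (\ref{count}).
\end{proof}

\medskip

The lower bound comes from covering by translates of the same sets.

\begin{proposition}
\label{prop_lower}Assume (H) and let $K\subset D$ be compact with nonvoid interior. Then there is $c>0$ such that for all $f\in C(U,\mathbb{R})$ and $\tau\in\mathbb{N}$
\[
a_{\tau}(f,K,D)\geq c\left\vert \det A^{+}\right\vert ^{\tau}e^{\tau\min f}.
\]
\end{proposition}

\begin{proof}
Since $D$ is bounded, $\pi D\subset V_{0}(r)$ for some $r>0$. If $\varphi(\tau,x,u)\in D$, then $A^{\tau}\pi x+\pi\varphi(\tau,0,u)\in V_{0}(r)$, so $\pi x$ lies in a translate of $V_{\tau}(r)$ that depends only on $\tau$ and $u$. Hence every $(\tau,K,D)$-spanning set $\mathcal{S}$ yields a cover of $\pi K$ by at most $\#\mathcal{S}$ such translates. By (\ref{volume}),
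\[
\#\mathcal{S}\geq c\left\vert \det A^{+}\right\vert ^{\tau}\quad\text{with }c:=\mu(\pi K)/\mu(V_{0}(r)).
\]
Here $c>0$, because $\pi K$ has nonvoid interior in $E^{u}$. It remains to note that $(S_{\tau}f)(u)\geq\tau\min f$ for every $u\in\mathcal{U}$.
\end{proof}

\medskip

Together, the two estimates give the theorem of Colonius, Cossich, and Santana \cite[Theorem 32]{CCS22}.

\begin{theorem}
\label{main}Under assumption (H), system (\ref{lin}) has exactly one control set $D$ with nonvoid interior, and $D$ is bounded. If $K\subset D$ is compact with nonvoid interior and $f\in C(U,\mathbb{R})$, then
\[
P_{inv}(f,K,D)=\log\left\vert \det A^{+}\right\vert +\min_{u\in U}f(u)=h_{inv}(K,D)+\min_{u\in U}f(u).
\]
\end{theorem}

\begin{proof}
The assertions on $D$ are contained in Proposition \ref{prop_control}. By Propositions \ref{prop_upper} and \ref{prop_lower}, for every $v\in\mathrm{int}U$,
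\[
\min_{u\in U}f(u)\leq P_{inv}(f,K,D)-\log\left\vert \det A^{+}\right\vert \leq f(v).
\]
As $U$ is convex with nonvoid interior, $\mathrm{int}U$ is dense in $U$. Taking the infimum over $v$ therefore gives the first equality. The case $f=\mathbf{0}$ shows that $h_{inv}(K,D)=\log\left\vert \det A^{+}\right\vert $, which gives the second.
\end{proof}

\begin{remark}
In the situation of Theorem \ref{main}, the two estimates give slightly more. The limit superior defining $P_{inv}(f,K,D)$ is a limit. For large $\tau$, the least cardinality $a_{\tau}(\mathbf{0},K,D)$ of a spanning set lies between two positive constant multiples of $\left\vert \det A^{+}\right\vert ^{\tau}$. Moreover, the proofs never use invertibility of $A$ on $E^{s}$, and the condition $\mathrm{int}K\neq\varnothing$ enters only through $\mu(\pi K)>0$.
\end{remark}

\end{document}
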